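\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bF}{{\bf F}}
\newcommand{\bG}{{\bf G}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bN}{{\bf N}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bR}{{\bf R}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

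\title{Key Rates of Generic Vector Linear Secure Aggregation\\ over Large Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In vector linear secure aggregation, a server recovers $M$ linear combinations of the inputs of $K$ users, while $N$ other linear combinations stay hidden. Yuan and Sun found the optimal total key rate and left the individual key rates open. We strengthen their theorem in two ways, for generic coefficients over a large field $\mathbb{F}_q$. First, we show that the region of individual key rates is an explicit cut-set polyhedron, up to a gap that vanishes as $q\to\infty$ with $K$ fixed. This holds for every desired function and almost all protected functions under any collusion pattern, and for every protected function and almost all desired functions without collusion. Second, when any $T\le K-M-N$ users may collude with the server, we find the joint region of individual and total key rates up to the same gap, for every desired function and almost all protected functions. In particular, the total key rate $N$ of Yuan and Sun becomes $N(K-M)/(K-M-T)$. If the desired function is defined over a sufficiently small subfield, as the sum is over a large binary field, then the gap is zero for almost all protected functions. All schemes have zero error, zero leakage and optimal communication rate.
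\end{abstract}

\allowdisplaybreaks
\section{Introduction}
Vector linear secure aggregation was introduced by Yuan and Sun \cite{YS} as an extension of secure summation \cite{ZS}. Each of $K$ users has an input $W_k$ over $\Fq$ and a key $Z_k$, and sends one message to a server. With $\bW=[W_1;\cdots;W_K]$, the server must recover $\bF\bW$ and must learn nothing further about $\bG\bW$, where $\bF$ is $M\times K$ and $\bG$ is $N\times K$. The main theorem of \cite{YS} says that all keys together need exactly $\rank(\bG|\bF)\triangleq\rank([\bF;\bG])-\rank(\bF)$ symbols per input symbol.

How much key each user needs was left open in \cite{YS}. The closest later work is by Hu and Ulukus \cite{HU}. They give full-length keys to a set of users whose columns already have conditional rank $\rank(\bG|\bF)$, give no key to the other users, and time share among such sets. They also prove that the minimal sets give corner points of the optimal region. For generic matrices with $M+N\le K$, this yields the common individual key rate $(M+N)/K$. Neither paper considers colluding users.

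In this work, we study the $K$ individual key rates and the total key rate jointly, and we allow users to collude with the server. One of the two matrices is arbitrary. The other is generic in the sense of \cite{YJ}, i.e., we exclude a fraction of its values that vanishes as $q$ grows.

Our first result is that a cut-set bound describes the individual key rates up to a gap that vanishes as $q\to\infty$ (refer to Theorem \ref{thm:ind}). For generic $\bG$ this holds under every collusion pattern, and for generic $\bF$ it holds without collusion. For instance, for generic matrices with $M+N\le K$ and no collusion, the optimal common individual key rate tends to $N/(K-M)$. This is below $(M+N)/K$ whenever $M+N<K$. When $M=K/2$ and $N=1$, it is $2/K$ instead of more than $1/2$. Our second result extends the total key rate of \cite{YS} to $T\le K-M-N$ colluding users (refer to Theorem \ref{thm:tot}). For every $\bF$ and generic $\bG$, the optimum tends to $N(K-M)/(K-M-T)$, and we find its full tradeoff with the individual key rates. For generic $\bG$, both results are exact if the entries of $\bF$ lie in a sufficiently small subfield.

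The main work is in the achievability proof. We draw noise from a small subset of $\Fq$ that is nearly closed under the operations in $\bF$. The keys can then cancel at the server while each of them stays short, and $\bG$ still spreads the noise over many values. This is interference alignment \cite{CJ}. Subfields and progressions are used in a similar way for the repair of Reed--Solomon codes \cite{TYB,CT} and for sum-difference exponents \cite{Tao}, and Lemma \ref{lem:V} is an argument from \cite{Tao}. What we add is noise that matches an arbitrary point of the cut-set polyhedron, together with a conversion of such noise into keys that are perfectly secure against all colluding sets at once.

\section{Problem Statement}\label{sec:model}
We use the model of \cite{YS}, with separate key lengths as in \cite{HU} and colluding users as in \cite{ZS}. Let $[K]=\{1,\cdots,K\}$. For a matrix ${\bf A}$, we write ${\bf A}_{\cS}$ for the columns indexed by $\cS$ and ${\bf A}^{\cS}$ for the rows indexed by $\cS$. For a vector $r$, we write $r(\cS)=\sum_{k\in\cS}r_k$. Entropy is measured in $q$-ary units.

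The input $W_k$ of User $k$ is row $k$ of a uniform matrix $\bW\in\Fq^{K\times L}$. A source key $Z_\Sigma$ of $L_\Sigma$ symbols has an arbitrary distribution and is independent of $\bW$. The key $Z_k$ has $L_k$ symbols and is a function of $Z_\Sigma$. User $k$ sends a function $X_k$ of $(W_k,Z_k)$, and we write $X=(X_k)_{k\in[K]}$ and $Z_{\cT}=(Z_k)_{k\in\cT}$. The desired and the protected function are
\begin{equation}
F=\bF\bW,\qquad G=\bG\bW,\qquad \bF\in\Fq^{M\times K},\quad \bG\in\Fq^{N\times K},
\end{equation}
where $1\le M<K$ and $1\le N\le K$. As in \cite{YS}, $\bF$ always has rank $M$ and no zero column.

A collusion pattern is a nonempty family $\HH$ of subsets of $[K]$. Each $\cH\in\HH$ is a possible set of honest users, and $\cT=[K]\setminus\cH$ is the corresponding colluding set. We require
\begin{align}
\mbox{[Correctness]}\quad & H(F\mid X)=0,\label{corr}\\
\mbox{[Security]}\quad & I\big(G;X\mid F,\bW^{\cT},Z_{\cT}\big)=0,\quad\forall\,\cH\in\HH.\label{sec}
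\end{align}
The setting of \cite{YS,HU}, without collusion, is $\HH=\{[K]\}$.

A tuple $(\bR,R_\Sigma)$ with $\bR=(R_1,\cdots,R_K)$ is achievable if some scheme satisfies (\ref{corr}) and (\ref{sec}) with $L_k/L\le R_k$ for all $k$ and $L_\Sigma/L\le R_\Sigma$. Let $\cR^*$ be the closure of the set of achievable tuples and $R_\Sigma^*=\min_{\cR^*}R_\Sigma$. We omit the communication rate. Our converse holds for messages of any length, and our schemes send $L$ symbols per user, which is optimal \cite{YS}.

For $\cB\subseteq[K]$, define
\begin{equation}
U_{\cB}=\{u\in\Fq^{K}:\bF u=0,\ u_k=0\ \forall k\notin\cB\},\qquad
g(\cB)=\dim\bG U_{\cB}=\rank(\bG_{\cB}|\bF_{\cB}).
\end{equation}
Adding one user to $\cB$ raises $g(\cB)$ by at most one. Let $U_{\cB}^n$ be the set of $K\times n$ matrices with all columns in $U_{\cB}$. Given $F$ and the inputs outside $\cB$, the matrix $\bW$ is uniform on a coset of $U_{\cB}^L$. Hence
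\begin{equation}
H\big(G\mid F,\bW^{[K]\setminus\cB}\big)=g(\cB)L,\label{eq:g}
\end{equation}
and further conditioning on keys does not change this value. We call $\cA\subseteq\cB$ an \emph{information set} of $\cB$ if the columns of $\bF_{\cB\setminus\cA}$ form a basis of the column space of $\bF_{\cB}$. In this case $g(\cB\setminus\cA)=0$, and a vector of $U_{\cB}$ is determined by its entries in $\cA$.

Constants in $O(\cdot)$ depend only on $K$, and $o(L)$ refers to $L\to\infty$ with everything else fixed. A statement holds for \emph{almost all} matrices of a given size if it fails for a fraction $O(q^{-1/2})$ of them.

\section{Result}
Define the cut-set polyhedron
\begin{equation}
\cC=\Big\{\bR\in\mathbb{R}_{\ge0}^K:\ \sum_{k\in\cA}R_k\ge g(\cH)-g(\cH\setminus\cA),\ \ \forall\,\cH\in\HH,\ \cA\subseteq\cH\Big\}.\label{eq:C}
\end{equation}
Put $\gamma=1/(4K^3)$. The gap in our results is
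\begin{equation}
\epsilon(\bF)=\begin{cases}
0 & \mbox{if the entries of $\bF$ lie in a subfield of size at most $q^{\gamma}$},\\
O(1/\log q) & \mbox{if the entries of $\bF$ lie in $\{0,1,-1\}$},\\
O\big((\log q)^{-1/K^2}\big) & \mbox{for every $\bF$}.
\end{cases}\label{eq:eps}
\end{equation}
Adding $\epsilon$ to a tuple means adding it to every coordinate.

\begin{theorem}\label{thm:ind}
For all $q,\bF,\bG,\HH$, every $(\bR,R_\Sigma)\in\cR^*$ has $\bR\in\cC$. Conversely, in each of the following cases, for every $\bR\in\cC$ there is $R_\Sigma$ such that $(\bR+\epsilon,R_\Sigma)\in\cR^*$.
\begin{enumerate}
\item[(a)] For every $\bF$, almost all $\bG$ and every $\HH$, with $\epsilon=\epsilon(\bF)$.
\item[(b)] For every $\bG$, almost all $\bF$ and no collusion, with $\epsilon=O((\log q)^{-1/K^2})$. If $M=1$, we may take $\epsilon=O(1/\log q)$, and $\epsilon=0$ if in addition $\Fq$ has characteristic at most $q^\gamma$.
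\end{enumerate}
Without collusion, in both cases $R_\Sigma$ may be taken to be its minimum value $\rank(\bG|\bF)$.
\end{theorem}

So without collusion, in cases (a) and (b), $\cR^*$ is the product $\cC\times[\rank(\bG|\bF),\infty)$ up to the gap. With collusion, the total key rate depends on the individual key rates.

\begin{theorem}\label{thm:tot}
Let $0\le T\le K-M-N$ and $\HH=\{\cH:|\cH|\ge K-T\}$. Let $\cC_T$ be the set of nonnegative tuples $(\bR,R_\Sigma)$ for which some $\rho\in[0,1]$ satisfies
\begin{equation}
R_\Sigma\ge N+T\rho,\qquad \sum_{k\in\cA}\min(R_k,\rho)\ge N+T\rho\ \ \mbox{for every information set $\cA$ of $[K]$}.\label{eq:CT}
\end{equation}
For every $\bF$ and almost all $\bG$, we have $\cC_T+\epsilon(\bF)\subseteq\cR^*\subseteq\cC_T$. In particular,
\begin{equation}
\frac{N(K-M)}{K-M-T}\ \le\ R_\Sigma^*\ \le\ \frac{N(K-M)}{K-M-T}+\epsilon(\bF).\label{eq:tot}
\end{equation}
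\end{theorem}

To obtain (\ref{eq:tot}), note that the information sets of $[K]$ have $K-M$ elements. So (\ref{eq:CT}) forces $\rho\ge N/(K-M-T)$, and this value is feasible with $R_k=\rho$ for all $k$. As an example of the tradeoff, take the sum with $K=5$ and $N=T=1$. The least total key rate in $\cC_T$ is $4/3$, and it rises to $3/2$ if one user holds no key.

Section \ref{sec:ach} proves achievability for both theorems and Section \ref{sec:conv} proves the converse. Remark \ref{rem:explicit} gives explicit matrices $\bG$ for which the results are exact.

\section{Achievability Proof}\label{sec:ach}
Two small examples show where the saving in key size comes from. In both, the messages are $\bW+\bN$ with $\bF\bN=0$. Security holds because $\bG\bN$ is uniform given the keys of the colluding users.

\subsection{Example 1: $K=4$, $M=N=T=1$, $q=4$}
Let $\mathbb{F}_4=\{0,1,\theta,\theta+1\}$, $\bF=[1,1,1,1]$ and $\bG=[0,1,\theta,\theta+1]$. Draw three independent uniform \emph{bits} $a,b,c$ and set
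\begin{equation}
X_1=W_1+a,\quad X_2=W_2+b,\quad X_3=W_3+c,\quad X_4=W_4+a+b+c.
\end{equation}
Given the key of one user, the noise is uniform on a coset of the four binary vectors of even weight that are supported on the other users. Since the entries of $\bG$ are distinct, $\bG$ maps these four vectors onto $\mathbb{F}_4$. A bit is half a symbol, so $R_k=1/2$ and $R_\Sigma=3/2$, which matches the lower bound in (\ref{eq:tot}).

\subsection{Example 2: $K=3$, $M=N=1$, $T=0$, $q$ Prime}
A prime field has no proper subfield, so we use an interval. Let $m=\lceil\sqrt q\,\rceil$, $\bF=[1,1,1]$ and $\bG=[0,1,m]$. Draw $S$ uniformly from $\{0,\cdots,q-1\}$, write $S=a+mb$ with $0\le a,b<m$, and set
\begin{equation}
X_1=W_1-(a+b),\quad X_2=W_2+a,\quad X_3=W_3+b.
\end{equation}
Here $\bG\bN=S$ is exactly uniform, while each key takes at most $2m$ values. Over long blocks, $R_\Sigma=1$ and $R_k=1/2+O(1/\log q)$.

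\subsection{From Aligned Noise to Keys}\label{sec:tools}
We may assume that $q$ is large in terms of $K$, since otherwise the claims about almost all matrices are empty. We need four lemmas. The first reduces perfect security to a covering property. It uses one noise term for each colluding set, as in replicated secret sharing and its conversion to short shares \cite{CDI}.

\begin{lemma}\label{lem:cover}
For each $\cH\in\HH$, let $\Omega_{\cH}\subseteq U_{\cH}^L$ satisfy $\bG\Omega_{\cH}=\bG U_{\cH}^L$. Let $\Omega=\sum_{\cH}\Omega_{\cH}$ be the sumset, and let $\Omega^{(k)}$ be the set of $k$-th rows of its members. Then there is a scheme with $L_k=\lceil\log_q|\Omega^{(k)}|\rceil$ and $L_\Sigma=\lceil\log_q|\Omega|\rceil$. Without collusion, $L_\Sigma=\rank(\bG|\bF)L$ suffices.
\end{lemma}

\begin{proof}
Shrink each $\Omega_{\cH}$ so that $\bG$ maps it bijectively onto $\bG U_{\cH}^L$. It then has $q^{g(\cH)L}$ elements. Draw independent uniform $\bN_{\cH}\in\Omega_{\cH}$ and let $\bN=\sum_{\cH}\bN_{\cH}$. The source key is the index of $\bN$ among its possible values, and $Z_k$ is the index of row $k$ of $\bN$. These keys fit in the stated lengths. The messages are the rows of $X=\bW+\bN$, so $\bF X=F$.

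Fix $\cH\in\HH$. Let $X'=\bW+\bN_{\cH}$ and let $\bN'$ be the list of the other noise terms. As $\bN_{\cH}$ vanishes on the rows in $\cT$, each of $X,F,\bW^{\cT},Z_{\cT}$ is a function of $(X',\bN')$. As $\bW$ is uniform, $\bN_{\cH}$ is independent of $(X',\bN')$. Therefore
\begin{equation}
H\big(G\mid X,F,\bW^{\cT},Z_{\cT}\big)\ge H(G\mid X',\bN')=H(\bG\bN_{\cH}\mid X',\bN')=g(\cH)L.
\end{equation}
Together with (\ref{eq:g}), this gives (\ref{sec}).
\end{proof}

The second lemma provides the noise alphabet. For $\Theta,V\subseteq\Fq$, let $V^+$ be the set of all sums of at most $C\triangleq2^KK\cdot K!$ terms of the form $\pm\theta_1\cdots\theta_m v$, where $0\le m\le K$, $\theta_i\in\Theta$ and $v\in V$. It contains $V$ and $0$. The general case of the lemma is the pigeonhole argument in \cite[Section 4]{Tao}.

\begin{lemma}\label{lem:V}
If $|\Theta|\le K(K-1)$, there is $V\subseteq\Fq$ with
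\begin{equation}
|V|\ge2,\qquad |V^+|\le q^\gamma,\qquad |V^+|\le|V|^{1+\eta},
\end{equation}
where $\eta=O((\log q)^{-1/K^2})$. We may take $\eta=0$ if $\Theta$ lies in a subfield of size at most $q^\gamma$, and $\eta=O(1/\log q)$ if $\Theta\subseteq\{0,1,-1\}$.
\end{lemma}

\begin{proof}
Let $s=K(K-1)$, $V_0=\{0,1\}$ and $V_{i+1}=V_i^+$. Each element of $V_i$ is an integer polynomial in the elements of $\Theta$, of degree at most $Ki$, with coefficients of magnitude at most $C^i$. So $\log|V_i|\le(Ki+1)^s\log(2C^i+1)\le c\,i^{s+1}$ for $i\ge1$, where $c$ depends only on $K$. For $n=\lfloor(\gamma c^{-1}\log q)^{1/(s+1)}\rfloor$ we get $|V_n|\le q^\gamma$. The $n$ ratios $\log|V_{i+1}|/\log|V_i|$ with $0\le i<n$ have product at most $\log_2q$. One of them is therefore at most $(\log_2q)^{1/n}=1+O(n^{-1}\log\log q)$. Take $V=V_i$ for this $i$, and note that $s+1<K^2$.

If $\Theta$ lies in a subfield of size at most $q^\gamma$, take $V$ to be that subfield. If $\Theta\subseteq\{0,1,-1\}$ and the characteristic exceeds $q^\gamma$, take $V=\{0,\cdots,m-1\}$ with $m=\lfloor q^\gamma/(2C+1)\rfloor$. Then $|V^+|\le(2C+1)|V|$.
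\end{proof}

The third lemma gives the form of genericity that we use. For $\Gamma\subseteq\Fq$, call $\bG$ \emph{$\Gamma$-generic} if every matrix $\bD$ with $K$ rows, any number of columns, and entries in $\Gamma$ satisfies
\begin{equation}
\rank(\bG\bD)\ge\min_{\cS\subseteq[K]}\Big[\rank(\bG_{\cS})+\rank\big(\bD^{[K]\setminus\cS}\big)\Big].\label{eq:gen}
\end{equation}

\begin{lemma}\label{lem:gen}
Fix $\bG$ and $\Gamma$ with $|\Gamma|=O(q^{2\gamma K})$. Let $\bL$ be a uniform invertible diagonal $K\times K$ matrix. Then $\bG\bL$ is $\Gamma$-generic with probability $1-O(q^{-1/2})$.
\end{lemma}

\begin{proof}
Let $m$ be the right side of (\ref{eq:gen}), which is the same for $\bG$ and $\bG\bL$, and suppose $m\ge1$. By the matroid intersection theorem \cite{Edm}, $m$ is the largest size of a set $\cI$ for which both the columns $\bG_{\cI}$ and the rows $\bD^{\cI}$ are independent. Fix such a set. Choose $m$ rows $\tilde\bG$ of $\bG$ and $m$ columns $\tilde\bD$ of $\bD$ so that $\tilde\bG_{\cI}$ and $\tilde\bD^{\cI}$ are invertible. By the Cauchy--Binet formula, $\det(\tilde\bG\bL\tilde\bD)$ is a polynomial of degree $m$ in the diagonal entries $\lambda_k$, and its coefficient of $\prod_{k\in\cI}\lambda_k$ is nonzero. By the Schwartz--Zippel lemma, it vanishes with probability at most $K/(q-1)$. When it does not vanish, $\rank(\bG\bL\bD)\ge m$. Over all $\bD$, only $O(|\Gamma|^{K^2})=O(q^{1/2})$ pairs $(\tilde\bG,\tilde\bD)$ occur, so a union bound finishes the proof.
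\end{proof}

The fourth lemma turns noise with short rows and enough min-entropy into a scheme. It combines the collision argument of the leftover hash lemma \cite{ILL} with covering by random translates, a standard step in Kakeya-type problems (see, e.g., \cite{GR}).

\begin{lemma}\label{lem:hash}
Let $\bG$ be $\Gamma$-generic, $r\in[0,1]^K$ and $\eta\ge0$. Suppose that for every large $L$ there are an integer $n$ and independent random matrices $\bY_{\cH}\in U_{\cH}^n$, $\cH\in\HH$, with the following properties.
\begin{enumerate}
\item[(i)] The difference of any two values of $\bY_{\cH}$ has entries in $\Gamma$.
\item[(ii)] Row $k$ of $\sum_{\cH}\bY_{\cH}$ takes at most $q^{(r_k+\eta)L+o(L)}$ values.
\item[(iii)] For each $\cA\subseteq\cH$, every value of $\bY_{\cH}^{\cA}$ has probability at most $q^{-[g(\cH)-\rank(\bG_{\cH\setminus\cA})]L+o(L)}$.
\end{enumerate}
Let $\epsilon=K2^{K+1}\eta$. Then $(r+\epsilon,\,r(\cJ)+\epsilon)\in\cR^*$ for every information set $\cJ$ of $[K]$. Without collusion, also $(r+\epsilon,\,\rank(\bG|\bF))\in\cR^*$.
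\end{lemma}

\begin{proof}
Fix $\cH$. Let $\bY,\tilde\bY$ be independent copies of $\bY_{\cH}$, and let $\bD=\bY-\tilde\bY$. By (ii) and independence, each row of $\bY$ takes at most $q^{(1+\eta)L+o(L)}$ values.

Suppose that $\rank(\bD^{\cA})=m$. Then $\bD^{\cA}$ is determined by the positions and values of $m$ of its rows, and by the coefficients that express the other rows through them. So for fixed $\tilde\bY$, at most $2^Kq^{K^2}q^{m(1+\eta)L+o(L)}$ values of $\bY^{\cA}$ give rank $m$. By (iii),
\begin{equation}
\Pr\big[\rank(\bD^{\cA})=m\big]\le q^{[m+\rank(\bG_{\cH\setminus\cA})-g(\cH)+K\eta]L+o(L)}.\label{eq:rk}
\end{equation}
Let $\bP$ be uniform on $\Fq^{n\times L}$ and independent of the noise. Then
\begin{align}
\Pr[\bG\bY\bP=\bG\tilde\bY\bP]&=\mathbb{E}\,q^{-L\rank(\bG\bD)}\\
&\le\sum_{\cA\subseteq\cH}\mathbb{E}\,q^{-L[\rank(\bG_{\cH\setminus\cA})+\rank(\bD^{\cA})]}\label{eq:h1}\\
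&\le q^{-g(\cH)L+K\eta L+o(L)},\label{eq:h2}
\end{align}
where (\ref{eq:h1}) uses (i) and (\ref{eq:gen}), with $\cA=\cH\setminus\cS$ for a minimizing $\cS$, and (\ref{eq:h2}) uses (\ref{eq:rk}).

Multiply (\ref{eq:h2}) by $q^{g(\cH)L}$ and sum over $\cH$. This shows that there is one fixed $\bP$ for which the collision probability obeys the bound (\ref{eq:h2}) for all $\cH$. Let $\Psi_{\cH}\subseteq U_{\cH}^L$ be the set of values of $\bY_{\cH}\bP$. The number of values of a random variable is at least the inverse of its collision probability. So $\bG\Psi_{\cH}$ has density $\delta\ge q^{-K\eta L-o(L)}$ in the group $\bG U_{\cH}^L$.

Take $t=\lceil\delta^{-1}(KL\ln q+1)\rceil$ independent uniform translates of $\bG\Psi_{\cH}$ in this group. The expected number of uncovered elements is at most $q^{KL}e^{-\delta t}<1$. Hence there is $\Xi_{\cH}\subseteq U_{\cH}^L$ with $|\Xi_{\cH}|\le q^{K\eta L+o(L)}$ such that $\Omega_{\cH}=\Psi_{\cH}+\Xi_{\cH}$ satisfies the hypothesis of Lemma \ref{lem:cover}.

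Every member of $\Omega$ is a value of $(\sum_{\cH}\bY_{\cH})\bP$ plus one of at most $q^{2^KK\eta L+o(L)}$ shifts. Multiplication by $\bP$ acts on each row separately, and $\sum_{\cH}\bY_{\cH}\in U_{[K]}^n$ is determined by its rows in $\cJ$. So (ii) gives $|\Omega^{(k)}|\le q^{(r_k+\epsilon)L+o(L)}$ and $|\Omega|\le q^{(r(\cJ)+\epsilon)L+o(L)}$. Apply Lemma \ref{lem:cover} and let $L\to\infty$.
\end{proof}

For Theorem \ref{thm:ind}, it suffices to treat points of $\cC\cap[0,1]^K$. Indeed, let $\bR\in\cC$, $r_k=\min(R_k,1)$, $\cA\subseteq\cH$ and $\cA'=\{k\in\cA:R_k\le1\}$. Then
\begin{equation}
r(\cA)\ge g(\cH)-g(\cH\setminus\cA')+|\cA\setminus\cA'|\ge g(\cH)-g(\cH\setminus\cA),
\end{equation}
so $r\in\cC$. It remains to construct the noise.

\subsection{General Achievability Proof: Every $\bF$, Almost All $\bG$}\label{sec:a}
Apply Lemma \ref{lem:V} to the set $\Theta$ of entries of $\bF$, and let $\Gamma=V^+-V^+$. The number $\epsilon=K2^{K+1}\eta$ has the form (\ref{eq:eps}). If $\bG$ is uniform, so is $\bG\bL$. Hence, by Lemma \ref{lem:gen}, almost all $\bG$ are $\Gamma$-generic. Also, for all but a fraction $O(1/q)$ of the matrices $\bG$, any $N$ columns are independent. Fix $\bG$ with both properties.

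We verify the hypotheses of Lemma \ref{lem:hash} for every $\HH$ and every $r\in[0,1]^K$ such that
\begin{equation}
r(\cA)\ge g(\cH)\quad\mbox{for every $\cH\in\HH$ and every information set $\cA$ of $\cH$}.\label{eq:need}
\end{equation}
Label the users so that $r_1\ge\cdots\ge r_K$. Let $\cA_{\cH}$ be the set of $j\in\cH$ such that column $j$ of $\bF$ is spanned by the earlier columns in $\cH$. This is an information set of $\cH$. For $j\in\cA_{\cH}$, Cramer's rule gives a vector $b_{\cH,j}\in U_{\cH}$ whose entries are zero or signed minors of $\bF$, whose $j$-th entry is nonzero, and whose other nonzero entries are at positions $k\in\cH\setminus\cA_{\cH}$ with $k<j$.

Let $n_j=\lfloor r_jL/\log_q|V|\rfloor$ and $n=\max(n_1,1)$. Let $v_{\cH,j}\in\Fq^{1\times n}$ have its first $n_j$ entries uniform on $V$ and its other entries zero, with all random entries independent. Set
\begin{equation}
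\bY_{\cH}=\sum_{j\in\cA_{\cH}}b_{\cH,j}\,v_{\cH,j}.
\end{equation}
Expanding the minors shows that the entries of each $\bY_{\cH}$, and of $\sum_{\cH}\bY_{\cH}$, lie in $V^+$. This gives (i). Only terms with $j\ge k$ contribute to row $k$, and for these $n_j\le n_k$. So row $k$ of the sum takes at most $|V^+|^{n_k}\le q^{(1+\eta)r_kL}$ values, which gives (ii).

Condition (iii) is trivial if $|\cH\setminus\cA|\ge N$, because then $\rank(\bG_{\cH\setminus\cA})=N\ge g(\cH)$. Otherwise this rank is $|\cH\setminus\cA|$. For $j\in\cA_{\cH}$, row $j$ of $\bY_{\cH}$ is a fixed nonzero multiple of $v_{\cH,j}$. So every value of $\bY_{\cH}^{\cA}$ has probability at most $q^{-r(\cA\cap\cA_{\cH})L+o(L)}$. By (\ref{eq:need}),
\begin{equation}
r(\cA\cap\cA_{\cH})\ge r(\cA_{\cH})-|\cH\setminus\cA|\ge g(\cH)-|\cH\setminus\cA|,
\end{equation}
which gives (iii).

Every $r\in\cC\cap[0,1]^K$ satisfies (\ref{eq:need}), since $g(\cH\setminus\cA)=0$ for an information set $\cA$. This proves achievability in Theorem \ref{thm:ind}(a).

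For Theorem \ref{thm:tot}, take $(\bR,R_\Sigma)$ and $\rho$ as in (\ref{eq:CT}). The second condition in (\ref{eq:CT}) fails at $\rho=0$. By continuity, we can lower $\rho$ so that (\ref{eq:CT}) still holds and the second condition is tight for some information set $\cJ$. Put $r_k=\min(R_k,\rho)$, so that $r(\cJ)=N+T\rho\le R_\Sigma$. Let $\cA$ be an information set of some $\cH\in\HH$. Extend the columns in $\cH\setminus\cA$ to a column basis of $\bF$, using columns in $\cT$. The complement of this basis is an information set of $[K]$ that consists of $\cA$ and at most $T$ other users. Hence $r(\cA)\ge(N+T\rho)-T\rho=N\ge g(\cH)$, which is (\ref{eq:need}). Lemma \ref{lem:hash} now gives $(\bR+\epsilon,R_\Sigma+\epsilon)\in\cR^*$.

\begin{remark}\label{rem:explicit}
Suppose that $\bF$ is defined over $\mathbb{F}_{q_0}$ and $q=q_0^m$ with $m\ge K$. Take $\alpha_1,\cdots,\alpha_K\in\Fq$ linearly independent over $\mathbb{F}_{q_0}$, and let $\bG$ have $(i,k)$ entry $\alpha_k^{q_0^{i-1}}$. This is the generator matrix of a Gabidulin code \cite{Gab}; such codes were used for universal secrecy in \cite{SK}. For $\bD$ over $\mathbb{F}_{q_0}$, the product $\bG\bD$ is a Moore matrix, so $\rank(\bG\bD)=\min(N,\rank(\bD))$. Thus $\bG$ is $\mathbb{F}_{q_0}$-generic, any $N$ of its columns are independent, and $g(\cB)=\min(N,\dim U_{\cB})$. The proof above applies with $V=\mathbb{F}_{q_0}$ and $\eta=0$, and so does the converse in Section \ref{sec:conv}. For this $\bG$, the conclusions of Theorem \ref{thm:ind}(a) and Theorem \ref{thm:tot} hold with $\epsilon=0$.
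\end{remark}

\subsection{General Achievability Proof: Every $\bG$, Almost All $\bF$}\label{sec:b}
Now $\HH=\{[K]\}$ and $\bG$ is arbitrary. Since $\bG$ may be sparse, condition (iii) can require a large entropy in a few particular rows. We meet it by leaving some coefficients of $\bF$ unaligned.

Scaling the inputs by $\bL$ shows that $(\bF,\bG\bL)$ and $(\bF\bL^{-1},\bG)$ have the same $\cR^*$ and the same $\cC$. If $\bF$ and $\bL$ are uniform and independent, then $\bF\bL^{-1}$ is uniform. So it suffices to prove the claim for $(\bF,\bG\bL)$ with probability $1-O(q^{-1/2})$.

\medskip\noindent{\it Step 1: the generic conditions.}
Let $\cP\subseteq[K]$ have size $M$, and let $\cJ=[K]\setminus\cP$. If $\bF_{\cP}$ is invertible, the equation $\bF u=0$ reads
\begin{equation}
u_i=\sum_{j\in\cJ}f_{ij}u_j,\qquad i\in\cP,\label{eq:sys}
\end{equation}
and, given $\bF_{\cP}$, the $f_{ij}$ are independent and uniform. With probability $1-O(1/q)$, for every $\cP$, the matrix $\bF_{\cP}$ and all square submatrices of $(f_{ij})$ are invertible.

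A \emph{pattern} $\pi$ consists of pairwise disjoint subsets $\cO$ and $\cS_i$, $i\in\cP$, of $\cJ$. Their members are called active. Let $\cS_i'$ be $\cS_i$ without its smallest element (empty if $\cS_i$ is empty). Apply Lemma \ref{lem:V} to $\Theta_\pi=\{f_{ij}:i\in\cP,\ j\in\cJ\setminus\cS_i'\}$ to obtain $V_\pi$ and $V_\pi^+$, chosen as functions of $\Theta_\pi$. We want the maps
\begin{equation}
V_\pi^+\times V_\pi^{\cS_i'}\to\Fq,\qquad \big(w,(v_j)_{j\in\cS_i'}\big)\mapsto w+\sum_{j\in\cS_i'}f_{ij}v_j\label{eq:inj}
\end{equation}
to be injective. The coefficients in (\ref{eq:inj}) are uniform and independent of $\Theta_\pi$. So two distinct points of the domain collide with probability at most $1/q$, and the domain has at most $q^{\gamma K}$ points. There are $O(1)$ triples $(\cP,\pi,i)$. Hence all these maps are injective with probability $1-O(q^{2\gamma K-1})=1-O(q^{-1/2})$. Fix $\bF$ with all the above properties.

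A \emph{column of type $\pi$} is a random vector $u\in U_{[K]}$ defined as follows. The active entries $u_j$ are independent and uniform on $V_\pi$, the other entries in $\cJ$ are zero, and the entries in $\cP$ are given by (\ref{eq:sys}). For $i\in\cP$, the entry $u_i$ lies in the image of (\ref{eq:inj}), so
\begin{equation}
\mbox{$u_i$ takes at most $|V_\pi^+|^{\max(1,|\cS_i|)}$ values.}\label{eq:size}
\end{equation}
For $\cA\subseteq[K]$, let $\cI_\pi(\cA)=(\cA\cap\cO)\cup\bigcup_{i\in\cA\cap\cP}\cS_i$. We claim that
\begin{equation}
\mbox{every value of $(u_k)_{k\in\cA}$ has probability at most $|V_\pi|^{-|\cI_\pi(\cA)|}$.}\label{eq:minent}
\end{equation}
It is enough to recover the $u_j$ with $j\in\cI_\pi(\cA)$ from $(u_k)_{k\in\cA}$ and the entries in $\cJ\setminus\cI_\pi(\cA)$. Those with $j\in\cA\cap\cO$ are given. Those with $j\in\cS_i'$ and $i\in\cA\cap\cP$ follow from the injectivity of (\ref{eq:inj}). One unknown remains for each $i\in\cA\cap\cP$ with $\cS_i\ne\emptyset$. The equations (\ref{eq:sys}) for these $i$ determine the unknowns, as their matrix is a square submatrix of $(f_{ij})$. This proves (\ref{eq:minent}).

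Let $\Gamma$ be the set of entries of all differences of two columns of the same type, over all $\cP$ and $\pi$. By (\ref{eq:size}), $|\Gamma|=O(q^{2\gamma K})$. By Lemma \ref{lem:gen}, $\bG\bL$ is $\Gamma$-generic with probability $1-O(q^{-1/2})$. Fix such a $\bL$, and write $\bG$ for $\bG\bL$ from now on. None of these choices depends on the rate tuple.

\medskip\noindent{\it Step 2: mixing the patterns.}
Let $r\in\cC\cap[0,1]^K$ and $d=g([K])$. If $d=0$, no key is needed, so assume $d>0$. Edmonds' theorem on polymatroids \cite{Edm} states that
\begin{equation}
\max\big\{x([K]):0\le x\le r,\ x(\cS)\le\rank(\bG_{\cS})\ \forall\cS\big\}=\min_{\cA\subseteq[K]}\big[r(\cA)+\rank(\bG_{[K]\setminus\cA})\big].
\end{equation}
The right side is at least $d$, by (\ref{eq:C}) and $g(\cB)\le\rank(\bG_{\cB})$. Scaling down a maximizer, we obtain $x$ with
\begin{equation}
0\le x\le r,\qquad x([K])=d,\qquad x(\cA)\ge d-\rank(\bG_{[K]\setminus\cA})\quad\forall\cA.\label{eq:x}
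\end{equation}
Let $\cP$ consist of $M$ users with the largest $r_k$, and let $\tau=\min_{i\in\cP}r_i$. As $\cJ$ is an information set, $r(\cJ)\ge d$. This gives $\tau>0$ and $x(\cP)\le r(\cJ)-x(\cJ)$. So there are numbers $e_j\in[0,r_j-x_j]$, $j\in\cJ$, with sum $x(\cP)$.

We draw a pattern by systematic sampling \cite{Madow}. Partition $[0,x(\cP))$ into half-open intervals $E_j$ of lengths $e_j$, $j\in\cJ$. Partition it again into half-open intervals $B_i$ of lengths $x_i$, $i\in\cP$. Let $E_j'$ be the half-open interval of length $x_j$ that starts where $E_j$ ends. Shift the grid $\tau\mathbb{Z}$ by a uniform offset in $[0,\tau)$. The interval $E_j\cup E_j'$ has length at most $r_j\le\tau$, so it contains at most one grid point. Put $j$ in $\cO$ if this point is in $E_j'$, and in $\cS_i$ if it is in $E_j\cap B_i$. Then $|\cS_i|$ is the number of grid points in $B_i$. It equals $\lfloor x_i/\tau\rfloor$ or $\lceil x_i/\tau\rceil$ and has mean $x_i/\tau$.

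Let $\omega_\pi$ be $\tau$ times the probability of the pattern $\pi$. For $j\in\cJ$, $i\in\cP$ and $\cA\subseteq[K]$, we have
\begin{align}
\sum_{\pi:\ j\ \mathrm{active}}\omega_\pi&=e_j+x_j\le r_j,\label{eq:w1}\\
\sum_\pi\omega_\pi\max(1,|\cS_i|)&=\max(\tau,x_i)\le r_i,\label{eq:w2}\\
\sum_\pi\omega_\pi|\cI_\pi(\cA)|&=x(\cA).\label{eq:w3}
\end{align}
In (\ref{eq:w2}) we use that $|\cS_i|\le1$ always holds if $x_i\le\tau$, and that $|\cS_i|\ge1$ always holds otherwise.

\medskip\noindent{\it Step 3: the noise.}
Let $\bY_{[K]}$ consist of independent columns, with $\lfloor\omega_\pi L/\log_q|V_\pi|\rfloor$ columns of each type $\pi$. Condition (i) of Lemma \ref{lem:hash} holds by the choice of $\Gamma$. Condition (ii) follows from (\ref{eq:w1}) for the rows in $\cJ$, and from (\ref{eq:size}), (\ref{eq:w2}) and $|V_\pi^+|\le|V_\pi|^{1+\eta}$ for the rows in $\cP$. By (\ref{eq:minent}) and (\ref{eq:w3}), every value of $\bY_{[K]}^{\cA}$ has probability at most $q^{-x(\cA)L+o(L)}$, so (\ref{eq:x}) gives (iii). This proves Theorem \ref{thm:ind}(b) with the general gap.

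Finally, let $M=1$. We may start from $\bF=[1,\cdots,1]$ in place of a random $\bF$, since $\bF\bL^{-1}$ is already uniform over the vectors with no zero entry. Then $f_{ij}=-1$. In Step 2 we have $x_i\le r_i=\tau$ for the single $i\in\cP$, so only patterns with $\cS_i'=\emptyset$ occur, and we restrict Step 1 to these. For them, (\ref{eq:inj}) is trivially injective and $\Theta_\pi=\{-1\}$. The special cases of Lemma \ref{lem:V} give the stated gaps.

\section{Converse Proof}\label{sec:conv}
Consider any scheme with $L_k\le R_kL$ and $L_\Sigma\le R_\Sigma L$. We measure the uncertainty that the server has about the inputs by
\begin{equation}
h(\cA)=H\big(\bW^{\cA}\mid X\big)/L.
\end{equation}
This function is nondecreasing and submodular. The next two lemmas extend the converse arguments of \cite{YS,HU}. The first says that the uncertainty must be paid for by keys.

\begin{lemma}\label{lem:up}
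We have $h(\{k\})\le\min(R_k,1)$ for every $k$, and $h(\cJ)=h([K])\le R_\Sigma$ for every information set $\cJ$ of $[K]$.
\end{lemma}

\begin{proof}
Fix a possible value of all keys, and fix all inputs except $W_k$. Column $k$ of $\bF$ is nonzero, so different values of $W_k$ give different values of $F$. By (\ref{corr}), they give different messages $X_k$. Thus $W_k$ is a function of $(X_k,Z_k)$, and $h(\cA)L\le H(Z_{\cA})$ for every $\cA$. Together with $H(W_k)=L$, this gives the inequalities. The equality holds because $X$ determines $F$, and $(F,\bW^{\cJ})$ determines $\bW$.
\end{proof}

The second says that security requires uncertainty.

\begin{lemma}\label{lem:low}
For $\cH\in\HH$, $\cT=[K]\setminus\cH$ and $\cA\subseteq\cH$,
\begin{equation}
h(\cA\cup\cT)-h(\cT)\ge g(\cH)-g(\cH\setminus\cA).
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq:g}) and (\ref{sec}),
\begin{align}
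g(\cH)L&=H\big(G\mid X,F,\bW^{\cT},Z_{\cT}\big)\\
&\le H\big(\bW^{\cA}\mid X,\bW^{\cT}\big)+H\big(G\mid F,\bW^{\cA\cup\cT}\big)\\
&=[h(\cA\cup\cT)-h(\cT)]L+g(\cH\setminus\cA)L.
\end{align}
\end{proof}

By submodularity and Lemma \ref{lem:up}, $h(\cA\cup\cT)-h(\cT)\le\sum_{k\in\cA}R_k$. So Lemma \ref{lem:low} gives $\bR\in\cC$. Without collusion, the two lemmas also recover the bound $R_\Sigma\ge\rank(\bG|\bF)$ of \cite{YS}. As $\cC$ is closed, the proof of Theorem \ref{thm:ind} is complete.

We turn to Theorem \ref{thm:tot}. For $\cH\in\HH$, we have $\dim U_{\cH}\ge K-M-T\ge N$. So a uniform $\bG$ satisfies $g(\cH)=N$ for all $\cH\in\HH$ with probability $1-O(1/q)$. This is the only property of $\bG$ that we use.

The information sets of $[K]$ are the bases of a matroid, the dual of the column matroid of $\bF$. Let $\cJ$ be the basis found by the greedy algorithm when it scans the users in nondecreasing order of $R_k$. This order also sorts the weights $\min(R_k,\rho)$ for every $\rho$. Hence $\cJ$ minimizes the sum in (\ref{eq:CT}) for every $\rho$, and it suffices to verify (\ref{eq:CT}) for $\cA=\cJ$.

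List $\cJ$ as $k_1,\cdots,k_{K-M}$, where each $k_i$ is chosen among the remaining members to maximize
\begin{equation}
\delta_i=h(\{k_1,\cdots,k_i\})-h(\{k_1,\cdots,k_{i-1}\}).
\end{equation}
By submodularity, $\delta_1\ge\delta_2\ge\cdots\ge0$. By Lemma \ref{lem:up}, $\delta_i\le\min(R_{k_i},1)$. Set $\rho=\delta_{T+1}\in[0,1]$. Apply Lemma \ref{lem:low} with $\cT=\{k_1,\cdots,k_T\}$ and $\cA=\cH$. This gives
\begin{equation}
\sum_{i>T}\delta_i=h(\cJ)-h(\cT)=h([K])-h(\cT)\ge N.
\end{equation}
Therefore
\begin{align}
R_\Sigma&\ge h(\cJ)=\sum_{i\le T}\delta_i+\sum_{i>T}\delta_i\ge T\rho+N,\\
\sum_{k\in\cJ}\min(R_k,\rho)&\ge\sum_i\min(\delta_i,\rho)=T\rho+\sum_{i>T}\delta_i\ge T\rho+N.
\end{align}
So $(\bR,R_\Sigma)\in\cC_T$. The set $\cC_T$ is closed because $\rho$ ranges over a compact interval. This completes the proof of Theorem \ref{thm:tot}.

\section{Discussion}
Our results do not determine the key rates for every pair $(\bF,\bG)$. Apart from the matrices in Remark \ref{rem:explicit}, they need a field that is large in terms of $K$, and the schemes use long blocks and are found by a probabilistic argument.

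The three-user question in \cite{YS} shows what is settled and what is not. There, $F=W_1+W_2+W_3$, $G=W_1+2W_2+3W_3$ and $q=5$, and the common individual key rate is bounded between $1/2$ and $2/3$. For the same $F$ and almost all scalar functions $G$, Theorem \ref{thm:ind} shows that the optimum is $1/2+O(1/\log q)$, and exactly $1/2$ over large fields of fixed characteristic. We do not settle the particular instance over $\mathbb{F}_5$. It resembles the sum-difference problem with small slopes, for which the best exponent is not determined in \cite{Tao,GR}. The bounds in \cite{Tao} also suggest that a gap of order $1/\log q$ is unavoidable over prime fields, which we do not prove here. Two other questions remain open: the total key rate under an arbitrary collusion pattern, and a version of Theorem \ref{thm:ind}(b) with colluding users.

Fractional key rates have appeared under other relaxations of security for summation, namely when only given subsets of the inputs are protected against given colluding sets \cite{LZS}, and when a bounded leakage is allowed \cite{CKY}. It would be interesting to know whether aligned keys also help when linear functions are protected in the presence of user dropouts or relays.

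\end{document}
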